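# Delegated Classification without a Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts for outsourced machine learning pay the provider according to performance on a validation set. We ask what a client can do if she has few validation examples, or none, but can check the label of a single point of her choice. We answer this for every binary hypothesis class in the realizable setting, with contracts that know neither the data distribution nor the provider's beliefs. Without a validation set, a class can be delegated on a finite budget exactly when its Littlestone dimension $L$ is finite, and the optimal budget for error $\varepsilon$ and failure probability $\delta$ is $\Theta(L/(\varepsilon\delta))$. It is attained by a contract that pays bounties for counterexamples and audits one of them. For every validation size, we determine the optimal budget up to absolute constants, through a parameter that interpolates between the VC and Littlestone dimensions. The first audit can divide the budget by order $1/\varepsilon$, or make it finite. All further audits together save at most a constant factor.

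## 1 Introduction

A client who outsources the training of a classifier cannot see how much data the provider collected. Saig, Talgam-Cohen and Rosenfeld [1] formulated this as a problem of contract design. The client (the *principal*) commits to a payment that depends on validation accuracy, the provider (the *agent*) chooses the sample size that maximizes his profit, and the principal seeks a contract whose largest payment, the *budget*, is small. In their experiments, the required budget rises as the validation set shrinks.

But lack of data is often the reason for delegating in the first place. Consider a hospital that commissions a screening model for a region it has never served. It has no representative sample of patients from that region. It does have a physician, who can diagnose any case put in front of her. We call such a check an *audit*. An audit reveals nothing about which cases are common, so it cannot measure a classifier's accuracy. Nor can it tell whether the provider's examples were sampled or invented. Can it nonetheless make collecting data worthwhile?

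We show that it can. The principal publishes an online learning rule and offers a bounty for each counterexample that the agent feeds it. If the rule's final classifier has high error, one more random example is likely to earn one more bounty, so a rational agent does not stop there. The rule's mistake bound limits the total payment, and a single random audit keeps false counterexamples from undermining the incentive. The resulting budget is proportional to the Littlestone dimension of the class, and we prove that no contract does better. For classes such as conjunctions and parities, at constant confidence, it is within a constant factor of what the principal would spend collecting the data herself.

We then allow a validation set of any size $m$. Here the relevant scale is $K=\lceil 1/(\varepsilon m)\rceil$, the factor by which the set is too small to detect error $\varepsilon$. Without audits, the optimal budget is proportional to $dK$, where $d$ is the VC dimension. With one audit it is proportional to a parameter $\Lambda_K$, which counts how many points the class can shatter in at most $K$ adaptive rounds of equal size. This is our main result. It holds for each class individually, with no logarithmic gaps in any parameter.

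### 1.1 Related work

The min-budget contracts of [1] are computed from a known or estimated learning curve. Later work allows uncertain costs [2] and lets the principal choose when to pay for a closer evaluation [3]. Closest to our question is the work of Ananthakrishnan et al. [4]. For learning curves of a given parametric form, they show that a linear contract on one *random* test point approximately maximizes the principal's utility. Our objective is the budget, and we assume no form for the curve. In our model one random point requires budget of order $d/\varepsilon^2$, while one *audited* point requires order $L/\varepsilon$. PAC verification [5, 6] uses the verifier's own samples to guard against an adversarial learner. Our guarantees rest on the agent's rationality, as in rational proofs [7].

Paying for corrections is an established idea. Bias bounties [8] and crowdsourced learning mechanisms [9] pay for improvements measured on held-out data, and [8] asks what can be done when no such data exist for the population in question. Regret bounds are known to limit the losses of market makers [10], and online learners have been used to buy data that cannot be fabricated [11]. Spot checks [12] and rewards for discovering unexpected evidence [13] are also known ways to induce effort. Our lower bound uses the convexity of the agent's value in his belief, as in the study of bounded scoring rules [14]. We know of no earlier characterization of the budget needed to delegate a class with audits.

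Our proofs draw on learning from counterexamples [15, 16] and on mistake bounds that tolerate false labels [17, 18]. The ranks that define $\Lambda_K$ are the op-ranks of Guingona and Hill [19], and one counting step comes from Chase and Freitag [20]. Related trees, with rounds of varying size, are studied in [21]. Combining forbidden patterns with the one-inclusion predictor [23] follows Bousquet et al. [22]. Lemma 4 has an aim similar to that of monotone learning [24].

## 2 Problem Setup

Let $\mathcal X$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least three members. A *task* is a pair $(D,f)$, where $D$ is a distribution on $\mathcal X$ and $f\in\mathcal H$. An example is a pair $(x,f(x))$ with $x\sim D$. The error of a classifier $h$, which need not lie in $\mathcal H$, is $\mathrm{err}(h)=\mathbb P_{x\sim D}[h(x)\ne f(x)]$. Each example costs the agent one unit. Throughout, $0<\varepsilon\le 1/32$ and $0<\delta\le 1/5$, and asymptotic notation hides only absolute constants.

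### 2.1 Contracts with audits

**Contracts.** A contract specifies a nonempty set of *reports*. Each report $\rho$ names a classifier $h_\rho$ and may contain any other information. After receiving the report, the principal draws a validation set $V$ of $m\ge0$ examples. She may toss coins and adaptively *audit* up to $q$ points $x\in\mathcal X$, learning $f(x)$ for each. She then pays an amount in $[0,B]$, where $B$ is the budget. We write $t(\rho,V,f)$ for the payment averaged over her coins. When $q=\infty$, the payment may depend on all of $f$. The contracts of [1] are the case in which $q=0$ and payment depends only on validation accuracy.

**The agent.** The agent has a private *belief* $\pi$, a finitely supported distribution over tasks. A strategy consists of a sample size $n$ and a map $\sigma$ from samples $S$ of size $n$ to reports. Its utility is

$$u_\pi(n,\sigma)=\mathbb E\,[t(\sigma(S),V,f)]-n,\qquad (D,f)\sim\pi .$$

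The map $\sigma$ is arbitrary, so the agent may conceal examples, invent them, or mislabel them. Taking $n=0$ guarantees him nonnegative utility.

Since the supremum of $u_\pi$ need not be attained, we call a strategy a *best response* if its utility is within $1$ of the supremum. Our upper bounds hold for every best response. Our lower bounds assume only that some best response succeeds for each belief. Thus neither this slack nor tie-breaking affects the results.

### 2.2 The optimal budget

A contract *delegates* $\mathcal H$ if, for every belief and every best response,

$$\mathbb P[\mathrm{err}(h_{\sigma(S)})>\varepsilon]\le\delta,$$

where the probability is over $(D,f)\sim\pi$ and $S$. Let $B^*_q(\mathcal H,m)$ be the infimum of the budgets of such contracts, and $\infty$ if there are none. For comparison, a learner who does not delegate spends $\Theta((d+\log(1/\delta))/\varepsilon)$ on examples [25, 26].

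**Definition 1 (Ranks [19, 20]).** An *$s$-tree of depth $r$* is a complete $2^s$-ary tree of depth $r$. Each internal node $v$ carries a set $A_v$ of $s$ points, and its children are indexed by the labelings of $A_v$. A nonempty class $\mathcal G$ *shatters* the tree if, for every root-to-leaf path, some member of $\mathcal G$ agrees with all labelings on the path. Let $r_s(\mathcal G)$ be the supremum of the depths of $s$-trees shattered by $\mathcal G$.

The Littlestone dimension of $\mathcal H$ is $L=r_1(\mathcal H)$, and its VC dimension is $d=\sup\{s:r_s(\mathcal H)\ge1\}$. Set

$$K=\Big\lceil \frac1{\varepsilon m}\Big\rceil,\qquad \Lambda_K=\sup_{s\ge1}\; s\cdot\min\{r_s(\mathcal H),K\},$$

with $K=\infty$ when $m=0$. Revealing the points of each node one at a time shows that $s\,r_s(\mathcal H)\le L$. Hence

$$d\le\Lambda_K\le\min\{dK,L\},\qquad \Lambda_1=d,\qquad \Lambda_K=L\ \text{ for }K\ge L. \tag{1}$$

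## 3 Budget-Optimal Contracts with One Audit

### 3.1 The problem

**Why checking the training set fails.** The principal could ask for the training set and audit a random entry. But an agent who already knows the labels of some easy points can submit those, without sampling at all. Payment has to reward examples for being informative.

**Why naive bounties fail.** She could instead pay for counterexamples to an optimal online learner, up to a quota of $L$. But a single false counterexample voids that learner's guarantee. The agent may then fill the rest of the quota with true but useless examples, after which he has no reason to sample. One audit detects the false entry with probability only $1/L$.

We address this with a learner that tolerates false entries. Our contract does not attempt to make the agent truthful. It ensures that a fresh counterexample is profitable *whatever he has already planned to report*. Table 1 summarizes the results.

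| Audits | $m=0$ | $1\le m<1/\varepsilon$ | $m\ge1/\varepsilon$ |
|---|---|---|---|
| $q=0$ (Thm. 3) | $\infty$ | $dK$ | $d$ |
| $1\le q\le\infty$ (Thms. 1, 2) | $L$ | $\Lambda_K$ | $d$ |

*Table 1: The optimal budget in units of $1/(\varepsilon\delta)$, up to absolute constants, for every class.*

### 3.2 Bounty contracts

Fix $s$ with $r=r_s(\mathcal H)<\infty$, and a width $w$ such that either $w=s=1$ or $w=16s$. A *block* is a set of $w$ points. A *ledger* $\ell=(A_1,\dots,A_T)$ is a finite sequence of blocks, which may overlap or repeat.

A *challenge rule* assigns a labeling $\varphi_\ell(A)\in\{0,1\}^A$ to every ledger $\ell$ and block $A$. By submitting $\ell$, the agent claims that each $A_i$ has the labels $y_i=\varphi_{(A_1,\dots,A_{i-1})}(A_i)$. Writing $\mathrm{dist}$ for Hamming distance, the number of false labels he claims is

$$k_f(\ell)=\sum_{i=1}^T \mathrm{dist}(f|_{A_i},y_i).$$

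**Lemma 1 (Long ledgers contain many false labels).** *There is a challenge rule such that $T\le 6r+6k_f(\ell)/w$ for every ledger $\ell$ of length $T$ and every $f\in\mathcal H$.*

For $w=1$ this is a known type of mistake bound [17, 18]. For larger $w$, it says that a long ledger has a constant *fraction* of false labels. This is why one audit suffices for blocks of any size. The proof is in Appendix A.1. We fix such a rule.

**Definition 2 (Bounty contract).** Given a bounty $b>0$, let $T_{\max}=12r+1$ and $B_0=12bT_{\max}$. The agent submits a ledger of length $T\le T_{\max}$, and the principal draws $i$ uniformly from $\{1,\dots,T_{\max}\}$.

- If $i>T$, she pays $\frac{11}{12}B_0$.
- Otherwise she audits a uniformly random $x\in A_i$. She pays $B_0$ if $f(x)=y_i(x)$, and nothing otherwise.

Say that a sample *refutes* $\varphi_\ell$ if it contains a block $A$ labeled by $\varphi_\ell(A)$.

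**Lemma 2 (Refutations always pay).** *Given a ledger $\ell$ of length at most $T_{\max}$ and a sample that refutes $\varphi_\ell$, the agent can form an admissible ledger whose expected payment is higher by at least $b$, for every $f\in\mathcal H$ consistent with the sample.*

If the ledger has room, he appends the block. If it is full, Lemma 1 implies that he is better off erasing it (Appendix A.1).

### 3.3 No validation set: The connection to online learning

**Theorem 1 (Delegation by audits alone).** *For every class $\mathcal H$ and every $1\le q\le\infty$,*

$$\frac{L}{320\,\varepsilon\delta}\le B^*_q(\mathcal H,0)\le\frac{24(12L+1)}{\varepsilon\delta}.$$

*In particular, $\mathcal H$ can be delegated without a validation set if and only if $L<\infty$.*

*Proof of the upper bound.* Use the bounty contract with $w=s=1$, and let the ledger $\ell$ name the classifier $h_\ell(x)=1-\varphi_\ell(\{x\})$. A fresh example refutes $\varphi_\ell$ with probability $\mathrm{err}(h_\ell)$. Take any best response, and modify it by buying one more example and applying Lemma 2 when possible. Utility increases by at least $b\,\mathbb E[\mathrm{err}(h_\ell)]-1$. The increase cannot exceed $1$, so $\mathbb E[\mathrm{err}(h_\ell)]\le2/b$. Set $b=2/(\varepsilon\delta)$ and apply Markov's inequality. ∎

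For the lower bound (Appendix A.3), place an agent at each node of a Littlestone tree, knowing the labels above that node. Each of these agents must find it profitable to learn the next label. An agent's expected payment therefore rises as we move down the tree, and the budget must cover the sum of the rises.

In our model, as in [1], the principal keeps the classifier that is delivered. The Littlestone dimension remains necessary if she may also use her audits to correct it.

**Proposition 1 (Correcting the classifier).** *Let $m=0$ and $1\le q<\infty$. Suppose the final classifier may be any function of the report, the principal's coins and the audit results. Then delegation requires budget at least $\lfloor (L-1)/(6q)\rfloor/(160\,\varepsilon\delta)$.*

The proof is in Appendix A.4.

### 3.4 Any validation set: Between the VC and Littlestone dimensions

**Theorem 2 (Optimal budget).** *For every class $\mathcal H$, every $m\ge0$ and every $1\le q\le\infty$,*

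$$B^*_q(\mathcal H,m)=\Theta\!\left(\frac{\Lambda_K}{\varepsilon\delta}\right).$$

When $K\ge L$, this is Theorem 1. Otherwise we add a threshold contract, of the kind studied in [1], to the bounty.

**Definition 3 (Combined contract).** Let $m\ge1$ and $m'=\min\{m,\lfloor1/\varepsilon\rfloor\}$. The agent reports a ledger $\ell$ and an arbitrary classifier $h$. He receives the bounty payment for $\ell$. He also receives a bonus of $b/(\varepsilon m')$ if $h$ is correct on all of the first $m'$ validation examples.

The two payments complement each other, because a fresh sample either earns a bounty or yields a good classifier.

**Lemma 3 (Refute or learn).** *Let $\varphi$ assign a labeling to every block. There is a learning rule $S\mapsto g_S$ such that, for every task and a sample $S$ of $N$ examples,*

$$\mathbb E\big[\mathrm{err}(g_S)\,\mathbf 1[S\text{ does not refute }\varphi]\big]\le \frac{w}{N+1}.$$

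A difficulty remains. Replacing $h$ by $g_S$ loses money if $h$ was already better, and under the agent's belief this may be far more likely than $h$ being bad. The obvious remedy is to test $h$ first at confidence $1-\delta$, but this introduces a $\log(1/\delta)$ term. We avoid it with a test whose length is random and heavy-tailed.

**Lemma 4 (Safe revision).** *Under the combined contract, there is a procedure for revising reports that uses a random number of fresh examples. This number is drawn in advance, independently of everything else, and has mean at most $202w/\varepsilon$. For every task and every report $(\ell,h)$, the revision increases the expected payment by at least*

$$\frac b{100}\,\min\{\mathrm{err}(h)/\varepsilon,\,1\}^3 .$$

It follows that a bounty of $b=O(w/(\varepsilon\delta))$ suffices, for a total budget of $O\big(s(r_s+K)/(\varepsilon\delta)\big)$. Wider blocks need larger bounties but fewer of them, and the smallest $s$ with $r_s<K$ gives Theorem 2. The same analysis determines the budget when audits are unavailable.

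**Theorem 3 (No audits).** *For every class $\mathcal H$ and every $m\ge0$, $B^*_0(\mathcal H,m)=\Theta\big(dK/(\varepsilon\delta)\big)$. When this is finite, it is attained by a threshold contract on validation accuracy.*

The upper bounds are proved in Appendix A.2, and the lower bounds in Appendix A.3.

## 4 Examples

We compare the budget with one audit, $\Lambda_K$, to the budget without, $dK$, in the units of Table 1.

**The audit replaces the validation set.** Parities and monotone conjunctions on $d$ bits satisfy $d\le L\le\log_2|\mathcal H|=d$. So $\Lambda_K=d$ for all $K$. Up to constants, one audit with no validation data does as well as an unlimited validation set.

**The audit is worthless.** Halfspaces on $\mathbb Q^p$ have $d=p+1$. Take the $p$ vertical lines through $p$ affinely independent points of $\mathbb Q^{p-1}$. Halfspaces realize arbitrary thresholds on these lines independently, so running $p$ binary searches in parallel gives $r_p=\infty$. Hence $\Lambda_K=\Theta(dK)$.

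**The audit caps the cost of scarce validation.** Consider $d$ independent thresholds on disjoint domains, each with $2^k$ possible positions. Then $r_d\ge k$ and $L\le dk$, so $\Lambda_K=d\min\{K,k\}$ by (1). As the validation set shrinks, the budget grows until $m\approx1/(\varepsilon k)$ and then stays level.

**Neither dimension predicts the budget.** Combine all labelings of $d-1$ points with one threshold on a disjoint copy of $\mathbb Q$. As with halfspaces, the VC dimension is $d$ and $L=\infty$. But each node of a shattered tree holds at most one point of $\mathbb Q$, and no point repeats along a path. So $(s-1)r_s\le d-1$ for $s\ge2$, and $\Lambda_K=\Theta(d+K)$ instead of $\Theta(dK)$.

## 5 Discussion

A principal can induce accurate learning without being able to measure accuracy. The cost of doing so is determined by how long the class can keep producing surprising labels, and a validation set reduces this cost by limiting the number of rounds that count to about $1/(\varepsilon m)$.

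The conclusions do not depend much on how the agent is modeled. Our upper bounds compare a strategy with one modification of it, task by task. They therefore also apply to an agent who knows his learning curves, as in [1], provided his available algorithms are closed under that modification. For fixed $\delta$, all three theorems also hold for an agent who decides sequentially when to stop sampling (Remark 1).

Our results have three limitations. We assume that labels are noiseless and agree with a member of $\mathcal H$ on the whole domain, including points that the agent invents. We make no claim of computational efficiency. Finally, the constants in Appendix A.2 are large and have not been optimized. Determining the value of an audit under label noise is a natural next step.

## A Deferred proofs

We use two standard facts about a set $P\subseteq\{0,1\}^U$, where $U$ is finite and $P$ has VC dimension at most $k$.

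- **Sauer–Shelah lemma.** $|P|\le\sum_{i\le k}\binom{|U|}{i}$.
- **One-inclusion orientation [23].** The graph on $P$ that joins labelings at Hamming distance $1$ can be oriented so that every out-degree is at most $k$.

### A.1 Bounty contracts

**Proof of Lemma 1.** We define the rule by induction on the length of the ledger. Given $\ell=(A_1,\dots,A_T)$, partition $\mathcal H$ into nonempty *cells* according to the labels on $A_1\cup\dots\cup A_T$. On each cell $C$, the quantity $k_f(\ell)$ takes a single value $k_C$. Define

$$\Phi(\ell)=\sum_C 4^{\,w\,r_s(C)-k_C}.$$

The empty ledger has $\Phi=4^{wr}$. We show that for every next block $A$, some labeling $y$ of $A$ multiplies $\Phi$ by at most $2^{-w/3}$.

For a cell $C$ and $p\in\{0,1\}^A$, let $C_p=\{f\in C:f|_A=p\}$. Let $P_C$ be the set of $p$ for which $C_p$ is nonempty and $r_s(C_p)=r_s(C)$.

As in [20], $P_C$ shatters no $s$-element set $A'\subseteq A$. Otherwise every labeling of $A'$ would extend to some $p\in P_C$, and $C_p$ shatters an $s$-tree of depth $r_s(C)$. Hanging these trees below a root that carries $A'$ would give a tree of depth $r_s(C)+1$ shattered by $C$, a contradiction. Therefore $|P_C|\le\sum_{i<s}\binom wi$.

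Every other nonempty $C_p$ has rank at most $r_s(C)-1$. Hence

$$\sum_{p:\,C_p\ne\emptyset}4^{\,w\,r_s(C_p)}\le 4^{\,w\,r_s(C)}\,Q_C,\qquad Q_C=|P_C|+(2^w-|P_C|)\,4^{-w}.$$

If $w=s=1$, then $|P_C|\le1$ and $Q_C\le5/4$. If $w=16s$, then

$$Q_C\le\sum_{i<s}\binom wi+1\le\sum_{i\le s}\binom wi\le(16e)^{w/16}.$$

In both cases $Q_C\le1.266^w$.

Appending $A$ with labeling $y$ produces the potential

$$\sum_C\ \sum_{p:\,C_p\neq\emptyset}4^{\,w\,r_s(C_p)-k_C-\mathrm{dist}(p,y)}.$$

For uniformly random $y$ and any $p$, we have $\mathbb E\,[4^{-\mathrm{dist}(p,y)}]=(5/8)^w$. So the new potential has mean at most $(1.266\cdot 5/8)^w\,\Phi(\ell)\le2^{-w/3}\Phi(\ell)$. Let $\varphi_\ell(A)$ be a minimizing $y$.

For any $f\in\mathcal H$, the cell containing $f$ now gives

$$4^{-k_f(\ell)}\le\Phi(\ell)\le4^{wr}\,2^{-wT/3}.$$

Taking logarithms proves the lemma. ∎

**Proof of Lemma 2.** The expected payment for a ledger $\ell$ of length $T$ is

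$$\frac{B_0}{T_{\max}}\Big[\tfrac{11}{12}(T_{\max}-T)+T-\frac{k_f(\ell)}w\Big]=11bT_{\max}+b\Big(T-\frac{12k_f(\ell)}w\Big).$$

Call the last expression in parentheses the *score*.

If $T<T_{\max}$, append the refuting block. Its claimed labels are true, so $k_f$ is unchanged and the score rises by $1$.

If $T=T_{\max}$, Lemma 1 gives $12k_f(\ell)/w\ge2T-12r$. The score is then at most $12r-T=-1$. Replace $\ell$ by the empty ledger, whose score is $0$. ∎

### A.2 Upper bounds with a validation set

**Proof of Lemma 3.** For finite $U\subseteq\mathcal X$, let $P_U$ consist of the labelings $p$ of $U$ such that $p|_A\ne\varphi(A)$ for every block $A\subseteq U$. Since $P_U$ shatters no block, its VC dimension is less than $w$. For each $U$, fix an orientation of its graph with out-degrees less than $w$.

Define $g_S(x)$ as follows. If $x$ occurs in $S$, return its label. Otherwise let $U$ consist of $x$ and the points of $S$, and consider the two extensions of the labeling of $S$ to $U$.

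- If exactly one lies in $P_U$, return its label at $x$.
- If both do, return the label at $x$ of the head of the edge between them.
- If neither does, return $0$.

Fix $N+1$ examples with points $x_1,\dots,x_{N+1}$, and let $U$ be the set of these points. Let $S_{-i}$ omit the $i$th example. Call $i$ *bad* if $S_{-i}$ does not refute $\varphi$ and $g_{S_{-i}}(x_i)\ne f(x_i)$. If $i$ is bad, then $x_i$ occurs only once among the examples.

If $f|_U\in P_U$, the bad indices correspond to distinct edges leaving $f|_U$, so there are fewer than $w$ of them. If $f|_U\notin P_U$, fix a block $A\subseteq U$ with $f|_A=\varphi(A)$. Every bad $i$ must have $x_i\in A$, so there are at most $w$ of them.

By exchangeability, the last index is bad with probability at most $w/(N+1)$. This probability is the expectation in the statement. ∎

**Proof of Lemma 4.** A classifier with error $\eta$ earns an expected bonus of $b/(\varepsilon m')-b\lambda(\eta)$, where

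$$\lambda(\eta)=\frac{1-(1-\eta)^{m'}}{\varepsilon m'}.$$

Bernoulli's inequality gives $\lambda(\eta)\le\eta/\varepsilon$. For $\eta\le\varepsilon$ we have $m'\eta\le1$, so $1-(1-\eta)^{m'}\ge1-e^{-m'\eta}\ge m'\eta/2$. Since $\lambda$ is increasing,

$$\tfrac12\min\{\eta/\varepsilon,1\}\le\lambda(\eta)\le\eta/\varepsilon. \tag{2}$$

*The procedure.* Draw an integer $M\ge0$ with $\mathbb P[M\ge j]=(1+\varepsilon j)^{-2}$, and set $N=\lceil100w(1+\varepsilon M)/\varepsilon\rceil$. Buy a test sample of size $M$ and a training sample $S$ of size $N$. Then:

1. If $h$ makes fewer than four mistakes on the test sample, keep the report.
2. Otherwise, if $S$ refutes $\varphi_\ell$, revise $\ell$ by Lemma 2 and keep $h$.
3. Otherwise, keep $\ell$ and replace $h$ by the classifier $g_S$ of Lemma 3 for $\varphi_\ell$.

Since $\mathbb E[M]\le\int_0^\infty(1+\varepsilon x)^{-2}dx=1/\varepsilon$, we have

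$$\mathbb E[M+N]\le 1/\varepsilon+200w/\varepsilon+1\le202w/\varepsilon .$$

*The gain.* Fix the task and the report. Let $\eta=\mathrm{err}(h)$ and $z=\min\{\eta/\varepsilon,1\}$. If $\eta=0$ the report is never changed, so assume $\eta>0$.

View the test sample as the first $M$ terms of an infinite sequence of examples, and let $\tau$ be the position of the fourth mistake of $h$ in this sequence. Then $\tau$ is independent of $M$, and the procedure passes step 1 exactly when $\tau\le M$.

Condition on values $\tau\le M$, and let $\gamma$ be the conditional probability that $S$ refutes $\varphi_\ell$. By Lemma 2, Lemma 3 and (2), the conditional expected gain, divided by $b$, is at least

$$\gamma+(1-\gamma)\frac z2-\frac{w}{\varepsilon N}\ \ge\ \frac z2-\frac1{100(1+\varepsilon M)}\ \ge\ \frac z2-\frac1{100(1+\varepsilon\tau)}.$$

Since $\mathbb P[M\ge\tau\mid\tau]=(1+\varepsilon\tau)^{-2}$, the overall expected gain, divided by $b$, is at least

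$$\frac z2\,\mathbb E\big[(1+\varepsilon\tau)^{-2}\big]-\frac1{100}\,\mathbb E\big[(1+\varepsilon\tau)^{-3}\big]. \tag{3}$$

For the first term, $\mathbb E[\tau]=4/\eta$, so Jensen's inequality gives

$$\mathbb E\big[(1+\varepsilon\tau)^{-2}\big]\ge(1+4\varepsilon/\eta)^{-2}\ge z^2/25.$$

For the second term, $\binom{j-1}3\le j^3/6$ gives

$$\mathbb E[\tau^{-3}]=\sum_{j\ge4}j^{-3}\binom{j-1}{3}\eta^4(1-\eta)^{j-4}\le\eta^3/6 .$$

Hence $\mathbb E[(1+\varepsilon\tau)^{-3}]\le\min\{1,(\eta/\varepsilon)^3\}=z^3$. So (3) is at least $z^3/50-z^3/100=z^3/100$. ∎

**Proof of the upper bound in Theorem 2.** Assume $\Lambda_K<\infty$. If $L\le K$, then $\Lambda_K=L$ and Theorem 1 applies. Otherwise $K$ is finite and $r_1(\mathcal H)>K$. Let $s_0\le d$ be the largest integer with $r_{s_0}(\mathcal H)\ge K$, and put $s=s_0+1$. Then

$$r=r_s(\mathcal H)<K,\qquad sK\le2s_0K\le2\Lambda_K.$$

Use the combined contract with $w=16s$ and $b=20300\,w/(\varepsilon\delta)$. Take any best response, let $h$ be the classifier it delivers, and follow it by the revision of Lemma 4. For each value of $M$ this is a valid strategy, so it improves utility by at most $1$. Averaging over $M$,

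$$\frac b{100}\,\mathbb P[\mathrm{err}(h)>\varepsilon]-\frac{202w}\varepsilon\le1 .$$

Thus $\mathbb P[\mathrm{err}(h)>\varepsilon]\le 20300\,w/(\varepsilon b)=\delta$.

Finally, $1/(\varepsilon m')\le2K$. So the budget is at most

$$b\,(144r+12+2K)=O\big(sK/(\varepsilon\delta)\big)=O\big(\Lambda_K/(\varepsilon\delta)\big).\qquad∎$$

**Proof of the upper bound in Theorem 3.** Assume $m\ge1$ and $d<\infty$. Put $w=d+1$, and for each block $A$ let $\varphi(A)$ be a labeling that no member of $\mathcal H$ realizes. Offer only the threshold bonus, with $b=20300\,w/(\varepsilon\delta)$.

No sample refutes $\varphi$. The proof of Lemma 4 therefore applies with $\gamma=0$, and needs neither a ledger nor an audit. The preceding best-response argument shows that the contract delegates $\mathcal H$. Its budget is at most $2Kb=O(dK/(\varepsilon\delta))$. ∎

### A.3 Lower bounds

An *anchored* $s$-tree is an $s$-tree shattered by $\mathcal H$, together with a consistent member of $\mathcal H$ for each leaf and a point $x_0$ on which all these members agree. The anchor $x_0$ lies in no $A_v$, because each point of $A_v$ receives both labels.

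**Claim 1.** *If $r$ is an integer with $1\le r\le r_s(\mathcal H)$, there is an anchored $s'$-tree of depth $r'$ with $1\le r'\le r$ and $s'r'\ge sr/2$.*

*Proof.* Take a shattered $s$-tree of depth $r$. If $r\ge2$, use the subtree at a child of the root, and let $x_0$ be a point of the root. If $r=1$ and $s\ge2$, let $x_0$ be a point of the root, fix its label, and keep the other $s-1$ points. If $r=s=1$, note that among three distinct members of $\mathcal H$, some two are not complementary. They agree at some point $x_0$ and differ at another point, which we place at the root. ∎

Fix a contract with budget $B$, using any number of audits, such that every belief has some best response with failure probability at most $\delta$. Fix an anchored $s$-tree. For a node $v$, let $\mu_v$ be the uniform distribution over the members assigned to the leaves below $v$. Let $V_0$ consist of $m$ copies of the labeled anchor, and define

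$$W(v)=\sup_\rho\ \mathbb E_{f\sim\mu_v}[t(\rho,V_0,f)]\in[0,B].$$

Let $W^+(v)$ be the average of $W$ over the children of $v$. A supremum of averages is at most the average of the suprema, so $W^+(v)\ge W(v)$. Put $\theta=1-(1-4\varepsilon)^m$.

**Lemma 5 (Each level must be paid for).** *For every internal node $v$,*

$$W^+(v)-W(v)+\theta B\ge\frac{s}{160\,\varepsilon\delta}.$$

*Proof.* Consider the following belief. Draw $f\sim\mu_v$ and, independently, a bit $Z$ that equals $1$ with probability $p=5\delta$. If $Z=0$, then $D$ is concentrated on $x_0$. If $Z=1$, then $D$ gives mass $4\varepsilon/s$ to each point of $A_v$ and the rest to $x_0$. Let $(n,\sigma)$ be a best response with failure probability at most $\delta$.

*The agent must sample.* This step is the standard argument of [25]. Suppose $n\le s/(16\varepsilon)$, and condition on $Z=1$. The expected number of examples in $A_v$ is at most $s/4$. So with probability at least $1/2$, more than $s/2$ points of $A_v$ are unseen. Given the sample, their labels are independent and uniform. With conditional probability at least $1/2$, the classifier is wrong on at least half of them, and its error then exceeds $\varepsilon$. The overall failure probability is thus at least $p/4>\delta$, a contradiction. Since $\varepsilon\le1/32$, we conclude that

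$$n-1\ge\frac{s}{32\varepsilon}. \tag{4}$$

*Sampling must be profitable.* Given $Z=0$, the sample is fixed and $V=V_0$. The expected payment is then at most $W(v)$.

Given $Z=1$, the event $V=V_0$ has probability $1-\theta$ and is independent of $(f,S)$. Condition further on the child $c$ of $v$ selected by $f$. Then $f\sim\mu_c$, and $S$ is independent of $f$, because $c$ determines all labels in the support of $D$. Hence the expected payment given $Z=1$ is at most $(1-\theta)W^+(v)+\theta B$.

On the other hand, payments are nonnegative, so strategies with no examples achieve utility at least $(1-p\theta)W(v)$ in the supremum. As $(n,\sigma)$ is a best response,

$$(1-p\theta)W(v)-1\le(1-p)W(v)+p(1-\theta)W^+(v)+p\theta B-n .$$

Rearranging, and using $W^+(v)\ge W(v)$,

$$n-1\le p(1-\theta)\big(W^+(v)-W(v)\big)+p\theta B\le p\big(W^+(v)-W(v)+\theta B\big).$$

Combining this with (4) proves the lemma. ∎

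**Proof of the lower bounds in Theorems 1 and 2.** Fix $s$ and an integer $r$ with $1\le r\le\min\{r_s(\mathcal H),K\}$, and take the anchored tree of Claim 1. Sum Lemma 5 along a uniformly random root-to-leaf path and take expectations. The differences telescope to $\mathbb E[W(\text{leaf})]-W(\text{root})\le B$. Therefore

$$B\,(1+r'\theta)\ge\frac{s'r'}{160\,\varepsilon\delta}\ge\frac{sr}{320\,\varepsilon\delta}. \tag{5}$$

If $m=0$, then $\theta=0$. Taking $s=1$ and the supremum over $r$ gives $B\ge L/(320\,\varepsilon\delta)$.

If $m\ge1$, then $\theta\le\min\{1,4\varepsilon m\}$ and $K\le1+1/(\varepsilon m)$. So

$$r'\theta\le K\theta\le5. \tag{6}$$

Taking the supremum over $s$ and $r$ in (5) gives $B\ge\Lambda_K/(1920\,\varepsilon\delta)$. ∎

**Proof of the lower bound in Theorem 3.** Without audits, $t(\rho,V_0,f)$ does not depend on $f$, so $W$ is constant. For any integer $1\le s\le d$, Claim 1 with $r=1$ and Lemma 5 give $\theta B\ge s/(320\,\varepsilon\delta)$. If $m=0$ this is impossible. If $m\ge1$, then (6) gives $B\ge dK/(1600\,\varepsilon\delta)$. ∎

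**Remark 1 (Sequential sampling).** Suppose the agent's sample size $n$ may be a stopping time, at cost $\mathbb E[n]$. The modifications used in the upper bounds remain available to him, so those proofs are unchanged. For the lower bounds, take $\delta=1/5$, so that $Z=1$ always. By Wald's identity, the expected number of examples in $A_v$ is $4\varepsilon\,\mathbb E[n]$, and the unseen labels remain uniform given the stopped sample. Lemma 5 then holds with $\mathbb E[n]$ in place of $n$. A contract that succeeds for a smaller $\delta$ also succeeds for $\delta=1/5$, so the lower bounds persist without the factor $1/\delta$.

### A.4 Correcting the classifier with audits

**Proof of Proposition 1.** Let $k\ge1$ be an integer with $6qk\le L-1$. As in Claim 1, there is an anchored $1$-tree of depth $6qk$. Define $W$ as above, with $V_0$ empty. Let $v$ be an internal node whose depth is a multiple of $6q$, and now let $W^+(v)$ be the average of $W$ over the descendants $6q$ levels below $v$.

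Consider the following belief. Independently draw $f\sim\mu_v$, a bit $Z$ with mean $5\delta$, and a uniform $J\in\{1,\dots,6q\}$. Let $x$ be the $J$th point on the path that $f$ follows from $v$. The distribution $D$ gives mass $2\varepsilon Z$ to $x$ and the rest to $x_0$. Let $(n,\sigma)$ be a best response with failure probability at most $\delta$, and let $\rho_0$ be its report when all examples are copies of the anchor.

Given $\rho_0$ and the principal's coins, the final classifier is one of at most $2^q$ fixed classifiers. Each of them agrees with $f$ on a $\mathrm{Binomial}(6q,1/2)$ number of the $6q$ path points. By the maximal inequality for sub-Gaussian variables, the largest of these numbers has mean at most

$$3q+\sqrt{6q\cdot q\ln2/2}<4.5\,q .$$

So the classifier obtained from $\rho_0$ is wrong at $x$ with probability at least $1/4$.

Given $Z=1$, the sample contains only the anchor with probability at least $1-2\varepsilon n$, independently of $f$ and $J$. The failure probability is therefore at least $5\delta(1-2\varepsilon n)/4$. This forces $n\ge1/(10\varepsilon)$, and hence $n-1\ge1/(32\varepsilon)$.

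The law of the sample depends on $f$ only through the descendant that $f$ reaches $6q$ levels below $v$. The payment comparison in Lemma 5, with $\theta=0$, thus gives $n-1\le5\delta\,(W^+(v)-W(v))$. Summing over the $k$ segments of a random path and taking expectations yields $B\ge k/(160\,\varepsilon\delta)$. ∎
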